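# BAYES-OPTIMAL SAMPLING WITH VANISHING COSTS IS EQUIVALENT TO OCBA FOR NORMAL OUTPUT WITH KNOWN VARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Expected improvement methods are myopic substitutes for an intractable Bayesian dynamic program. We determine how the exact solution of that program allocates simulations when runs are costly, stopping is allowed, and the cost scale $c$ tends to zero. The problem is to select the best $m$ of $M$ designs. Outputs come from regular exponential families with a common range of means, and the prior has a positive continuous density satisfying a tail condition. At every fixed instance with a unique best subset, the sample counts divided by $\log(1/c)$ converge in mean to the solution set of an explicit convex program, and the error probability is $o(c)$. For normal output with known variances and equal costs, the policy attains the exact optimal computing budget allocation (OCBA) ratios, and at least their error exponent per expected run. Among one-parameter natural exponential families, only the normal family gives these ratios on every instance.

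## 1 INTRODUCTION

We study the relationship between the Bayesian and frequentist approaches to ranking and selection (R&S). The frequentist OCBA approach (Chen et al. 2000) seeks the deterministic sampling proportions that minimize the probability of incorrect selection. Glynn and Juneja (2004) derived their exact asymptotic form. The Bayesian approach leads to a dynamic program, which is replaced in practice by a one-step criterion such as expected improvement (EI) or the knowledge gradient (KG).

Ryzhov (2015, 2016) connected the two approaches by showing that, under normality, EI samples the suboptimal designs in the OCBA ratios. The connection is partial, since EI gives almost all of its runs to the best design. Ryzhov (2015) also raised three further issues: limiting ratios need not deliver the corresponding error rate, normality may be essential, and subset selection is not covered. Later work reached the optimal proportions by modifying the sampling criterion (Qin, Klabjan, and Russo 2017; Chen and Ryzhov 2019; Russo 2020). These procedures were built with the target in mind, so they do not tell us whether Bayesian optimality itself leads to OCBA.

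For a fixed budget, the known results suggest caution. Peng et al. (2018) prove consistency of the optimal policy, but derive sampling ratios only for an approximation. Komiyama (2022) gives an instance on which the Bayes-optimal policy has polynomially large frequentist error. Li and Wan (2026) show that, with normal output and unknown variances, consistent procedures that track the rate-optimal ratios have error exponent zero.

We consider the other standard Bayesian formulation, in which the decision-maker pays for each run and chooses when to stop (Chick and Gans 2009; Chick and Frazier 2012; Chick, Li, and Hong 2026). Our assumptions are exponential-family output with a common range of means, a positive continuous prior density with controlled tails, and positive sampling costs. For *any exactly optimal policy*, as the cost scale $c$ tends to zero, we prove the following.

1. At *every* instance with a unique best subset, the sample counts divided by $\log(1/c)$ converge in mean to the solution set of a convex program. The error probability is $o(c)$, and the frequentist risk attains its asymptotic lower bound (Theorem 1). Correlated priors, unknown variances and subset selection are allowed.
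2. For normal output with known variances and equal costs, the limit is the Glynn–Juneja allocation, including the share of the best design. The error exponent per expected run is at least that of this allocation (Corollary 1).
3. With equal costs and a common one-parameter natural exponential family, the two allocations agree on all instances if and only if the family is normal (Theorem 2).

The convex program is not new. It goes back to Chernoff (1959), and specially designed procedures attain its value in various settings (Albert 1961; Kiefer and Sacks 1963; Garivier and Kaufmann 2016). Qin and Russo (2024) treat costs that depend on the unknown means, and Du, Ryzhov, and Gao (2025) study allocations under multi-parameter uncertainty. For a single population, where there is nothing to allocate, Bayes stopping was analyzed by Schwarz (1962) and Lai (1988). To our knowledge, the allocation made by the exact Bayes policy at a fixed instance, under a continuous prior with no indifference zone, has not been determined.

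Informally, the obstacle is that the Bayes risk hardly depends on such instances. Consider normal output and opportunity cost. Near-ties with gaps of order $c^{1/3}$ contribute about $c^{2/3}$ to the Bayes risk, while well-separated instances contribute only about $c\log(1/c)$. A policy could misallocate on the latter and still be Bayes-optimal to first order. We therefore use exact optimality in a comparison that cancels the contribution of near-ties. Repeating the comparison along the sample path gives bounds strong enough to pass from an average over instances to a single instance.

Section 2 gives the model, and Section 3 contains the results and proofs. Section 4 evaluates the limits in two examples, and Section 5 concludes.

## 2 RANKING AND SELECTION WITH SAMPLING COSTS

There are $M\ge2$ designs, and we must select a subset of size $m$, where $1\le m<M$. Standard R&S has $m=1$. Given an unknown parameter $\theta=(\theta_1,\dots,\theta_M)$, all outputs are independent.

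**Assumption 1** The output of design $x$ has density $\exp\{\theta_x\cdot t_x(y)-\psi_x(\theta_x)\}$ with respect to a measure on $\mathbb R$. The natural parameter space $\Theta_x\subseteq\mathbb R^{d_x}$ is open, and $\nabla^2\psi_x$ is positive definite. The first coordinate of $t_x(y)$ is $y$, so the mean output is $\mu_x(\theta)=\partial_1\psi_x(\theta_x)$. The interval of attainable means is the same for all $x$.

Let $\Theta=\prod_x\Theta_x$, $d=\sum_xd_x$, and $h(\theta)=1+\sum_x|\mu_x(\theta)|$.

**Assumption 2** The prior has a positive continuous density $\pi$ on $\Theta$. Furthermore, $h(\theta)\pi(\theta)\le\prod_xg_x(\theta_x)$, where each $g_x\ge0$ is continuous and $\int(1+|\theta_x|)^kg_x\,d\theta_x<\infty$ for all $k$.

These assumptions cover normal output with known variances $\lambda_x^2$ and any nondegenerate multivariate normal prior. They also cover independent conjugate priors with $\mathbb E|\mu_x|<\infty$ for Bernoulli, Poisson or exponential output, or for normal output with unknown variances.

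**Assumption 3** One run of design $x$ costs $c\kappa_x(\theta)$, where $\kappa_x$ is positive, locally Lipschitz, and bounded by a multiple of $h$. Only the outputs are observed.

The main case is $\kappa_x\equiv1$, which we call *equal costs*. The loss $\ell(S,\theta)$ from selecting $S$ is either the opportunity cost
$$\max_{|S'|=m}\sum_{x\in S'}\mu_x(\theta)-\sum_{x\in S}\mu_x(\theta),$$
or the indicator that this quantity is positive. In both cases $\ell\le h$.

After $n$ runs, a policy uses the history $\mathcal F^n$ either to choose the next design or to stop and select a subset $\hat S$. Let $T$ be the stopping time and $N^n=(N^n_x)$ the vector of sample counts. All processes are frozen after time $T$. On $\{T\ge n\}$, the remaining cost is
$$\mathcal C^n=c\,\kappa(\theta)\cdot(N^T-N^n)+\ell(\hat S,\theta),$$
which is infinite if $T=\infty$. The frequentist risk is $R_c(\theta)=\mathbb E_\theta\mathcal C^0$.

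A policy is *$c$-optimal* if it minimizes $\int R_c\,\pi\,d\theta$. The minimum is finite, since one can stop immediately. It is attained because costs are nonnegative and the action set is finite (Strauch 1966). We put $L=\log(1/c)$.

We write $\mathbb P,\mathbb E$ for the Bayesian law of the parameter and the outputs, $\Pi^n$ for the posterior, and $\mathbb E^n=\mathbb E[\,\cdot\mid\mathcal F^n]$. Each design has its own sequence of outputs $Y_{x,1},Y_{x,2},\dots$, which the policy reveals in order.

## 3 SAMPLING RATIOS FOR THE OPTIMAL POLICY

Fix an instance $\eta\in\Theta$ with a unique best subset $S^*$. Write $\mu_x=\mu_x(\eta)$ and $\bar\kappa=\kappa(\eta)$, and define
$$B(\zeta,\rho)=\{\theta:|\theta_x-\zeta_x|\le\rho\text{ for all }x\},\qquad B(\rho)=B(\eta,\rho).$$
The letters $b$ and $C$ denote positive constants that may change from line to line. They depend on the model and on $\eta$, but not on $c$, the policy, or the radii. We always take $c$ sufficiently small.

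### 3.1 A Deterministic Allocation Problem

The Kullback–Leibler divergence of the true output law of $x$ relative to the law with parameter $\theta_x=\eta_x+u$ is
$$K_x(\theta_x)=\psi_x(\theta_x)-\psi_x(\eta_x)-u\cdot\nabla\psi_x(\eta_x).$$
It is convex, and strongly convex near $\eta_x$. Hence, for some $b_1>0$,
$$K_x(\eta_x+u)\ge b_1\min\{|u|^2,|u|\}.\tag{1}$$
Let $\mathcal A=\{\theta:\ell(S^*,\theta)>0\}$. For $z\in\mathbb R_+^M$, define
$$\Gamma(z)=\inf_{\theta\in\mathcal A}\sum_xz_xK_x(\theta_x),\qquad J^*=\min\{\bar\kappa\cdot z:\ z\ge0,\ \Gamma(z)\ge1\},\tag{2}$$
and let $Z^*$ be the set of minimizers. Thus $\Gamma(z)$ measures the evidence for $S^*$ provided by counts $z$, and $J^*$ is the lowest price of a unit of evidence.

**Proposition 1** There is a compact set $\mathcal K_0\subset\Theta\setminus\{\eta\}$ with the following properties.

(a) $\Gamma(z)=\min_{\theta\in\mathcal K_0}\sum_xz_xK_x(\theta_x)$ for all $z\ge0$.

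(b) There is $b_2>0$ such that, for all small $\delta$ and all $\zeta^0\in\mathcal K_0$, we can find $\zeta$ with $|\zeta-\zeta^0|\le C\delta$ for which, throughout $B(\zeta,b_2\delta)$, one fixed subset is best and $\ell(S^*,\cdot)\ge\delta/2$.

*Proof.* Join $\eta_x$ by segments to parameters with means $\min_y\mu_y$ and $\max_y\mu_y$. This gives $\bar K<\infty$ such that each design attains every intermediate mean at a parameter with $K_x\le\bar K$. Let $\mathcal K_0$ consist of those $\theta$ with $K_x(\theta_x)\le\bar K$ for all $x$, and $\mu_j(\theta)\ge\mu_i(\theta)$ for some $i\in S^*$, $j\notin S^*$. Extended by $+\infty$ outside $\Theta_x$, the function $K_x$ is lower semicontinuous by Fatou's lemma. With (1), this shows that $\mathcal K_0$ is compact.

For (b), rank the means at $\zeta^0$ in increasing order, breaking ties so that $j$ is above $i$. Increase each mean by $\delta$ times its rank. This needs a parameter change of size $O(\delta)$, because $\partial_1^2\psi_x$ is bounded below near $\mathcal K_0$. The new means are $\delta$-separated, and they remain $\delta/2$-separated on a box of radius $b_2\delta$.

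By (b), $\mathcal K_0$ lies in the closure of $\mathcal A$, which gives one inequality in (a). For the other, take $\theta\in\mathcal A$, with $\mu_j(\theta)>\mu_i(\theta)$ for some $i\in S^*$, $j\notin S^*$. Let $v$ be the point of $[\mu_j,\mu_i]$ nearest to $\mu_i(\theta)$. For $x=i,j$, this value lies between $\mu_x$ and $\mu_x(\theta)$. Move $\theta_x$ along the segment toward $\eta_x$ until its mean is $v$, and reset the other coordinates to their true values. If some $K_x$ still exceeds $\bar K$, replace that coordinate by one with the same mean and $K_x\le\bar K$. We reach a point of $\mathcal K_0$ without increasing any $K_x$. ∎

It follows that $\Gamma$ is continuous, nondecreasing, concave and positively homogeneous, with $\Gamma(\mathbf 1)>0$. In particular, $Z^*$ is nonempty and compact, and
$$\Gamma(z+s\mathbf 1)\ge\Gamma(z)+s\Gamma(\mathbf 1),\qquad s\ge0.\tag{3}$$
We record the standard lower bound associated with (2).

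**Proposition 2** Suppose that a family of policies has $R_c(\theta)\le c^{1-o(1)}$ at every $\theta$ with a unique best subset. Then every finite limit point $z$ of $\mathbb E_\eta N^T/L$ satisfies $\Gamma(z)\ge1$. Consequently, $\liminf_{c\to0}R_c(\eta)/(cL)\ge J^*$.

*Proof.* Let $\theta\in\mathcal A$ have a unique best subset, and let $E=\{\hat S=S^*\}$. Then $\mathbb P_\eta(E)\to1$ and $\mathbb P_\theta(E)\le c^{1-o(1)}$. By Lemma 1 of Kaufmann, Cappé, and Garivier (2016), $\sum_x\mathbb E_\eta[N^T_x]K_x(\theta_x)$ is at least the relative entropy of a Bernoulli law with mean $\mathbb P_\eta(E)$ with respect to one with mean $\mathbb P_\theta(E)$. This is at least $(1-o(1))L$. Such $\theta$ are dense in $\mathcal A$, and the claim follows. ∎

### 3.2 Likelihood Estimates

Let $\mathcal K\subset\Theta$ be a compact neighborhood of $\mathcal K_0\cup\{\eta\}$. Choose $\rho_0<1$ so that the boxes $B(\zeta,\rho_0)$, $\zeta\in\mathcal K$, lie in a compact subset of $\Theta$, and $S^*$ is uniquely best on $B(\rho_0)$. Decrease $b_1$ so that (1) holds with any $\zeta\in\mathcal K$ in place of $\eta$. Uniformly on compact parameter sets, Bernstein's inequality bounds the probability that a sum of $k$ centered copies of $t_x(Y)$ has norm at least $s$ by $C\exp(-b\min\{s^2/k,s\})$.

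Put $U_x(k)=\sum_{i\le k}\big(t_x(Y_{x,i})-\nabla\psi_x(\eta_x)\big)$. The likelihood ratio against $\eta$ is
$$\Lambda^n(\theta)=\prod_x\Lambda_{x,N^n_x}(\theta_x-\eta_x),\qquad\Lambda_{x,k}(u)=\exp\{u\cdot U_x(k)-kK_x(\eta_x+u)\}.$$
The posterior density is proportional to $\Lambda^n\pi$. The Hessian of $\log\Lambda_{x,k}$ is $-k\nabla^2\psi_x$. Jensen's inequality on a ball therefore gives, for any data,
$$\int_{|u-u_1|\le r}\Lambda_{x,k}(u)\,du\ge b\,r^d\Lambda_{x,k}(u_1)\qquad\text{if }kr^2\le1,\ |u_1|+r\le\rho_0.\tag{4}$$
In particular, $\int_{B(\rho)}\Lambda^n\pi\ge bk^{-d/2}$ whenever $\rho\le\rho_0$ and $k\ge\max\{n,\rho^{-2}\}$. Hence
$$\mathbb P_\eta(E)\le Ck^{d/2}\,\mathbb P\big(E,\ \theta\in B(\rho)\big)\qquad\text{for }E\in\mathcal F^k,\ k\ge\rho^{-2}.\tag{5}$$
Statements about finite histories that hold $\mathbb P$-almost surely thus hold $\mathbb P_\eta$-almost surely.

We also need a simple test. For $\zeta\in\mathcal K$ and $\rho\le\rho_0$, the *$(\zeta,\rho,H)$-test* takes $H$ new runs of each design. It accepts if every sample average of $t_x$ is within $b_1\rho/2$ of $\nabla\psi_x(\zeta_x)$. For a fixed $a\in(0,1)$, its acceptance probability $w(\theta)$ satisfies
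$$w\ge1-Ce^{-bH\rho^2}\ \text{ on }B(\zeta,a\rho),\qquad w\le e^{-bH\rho^2}\ \text{ off }B(\zeta,\rho).\tag{6}$$
The first bound follows from Bernstein's inequality and the local Lipschitz continuity of $\nabla\psi_x$. For the second, suppose $|\theta_x-\zeta_x|>\rho$. On acceptance, (1) bounds the likelihood ratio of $\theta_x$ against $\zeta_x$ by $e^{-b_1H\rho^2/2}$.

The next result limits how badly the posterior can neglect the truth. Define
$$V^n(\rho)=\frac{\mathbb E^nh}{\Pi^n(B(\rho))},\qquad V(\rho)=\sup_nV^n(\rho).$$

**Proposition 3** There is $A\ge1$ such that, for every policy and every $\rho\le\rho_0$,
$$\mathbb E_\eta\big[V(\rho)\log^4(e+V(\rho))\big]\le C\rho^{-A}.$$

*Proof.* Assumption 2 gives $V(\rho)\le C\prod_xV_x$, where
$$V_x=\sup_{k\ge0}\frac{\int\Lambda_{x,k}(u)g_x(\eta_x+u)\,du}{\int_{|u|\le\rho}\Lambda_{x,k}(u)\,du}.$$
The $V_x$ are independent under $\mathbb P_\eta$, and $\log(e+yy')\le2\log(e+y)\log(e+y')$. By integration of the tail, it suffices to prove
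$$\mathbb P_\eta(V_x>y)\le\frac{C\rho^{-2d-12}}{y\log^6y}\qquad\text{for }y\ge C\rho^{-4d}.\tag{7}$$
Drop the subscript $x$, write $g(u)$ for $g_x(\eta_x+u)$, and call the denominator $v_k$. Put $s=\log y$ and $k_0=\lceil C\rho^{-2}s\rceil$, with $C$ large.

First consider $k\ge k_0$. Outside an event of probability at most $Cy^{-2}$, we have $|U(k)|\le b_1\rho k/2$ for all such $k$. Then (1) gives $\Lambda_k(u)\le e^{-b_1\rho^2k/2}$ for $|u|>\rho$, while (4) gives $v_k\ge bk^{-d/2}$. The ratio defining $V_x$ is at most
$$C+Ck^{d/2}e^{-b_1\rho^2k/2}\le C\rho^{-d}<y.$$

Now consider $k<k_0$. By (4) with $r=k_0^{-1/2}$,
$$v_k\ge v\Lambda_k(u_1)\quad\text{for all }|u_1|\le\rho/2,\qquad\text{where }v=b\rho^ds^{-d/2}.\tag{8}$$
In particular, $v_k\ge v$. Split the numerator into $F_k$, the integral over $|u|>\sqrt s$, and $I_k$, the remaining integral. Both are nonnegative martingales. If the ratio exceeds $y$, then $F_k\ge yv/2$ or $I_k\ge yv_k/2$.

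In the second case, our restriction on $y$ gives $I_k\ge yv/2>\sqrt y\int g$. Hence $\Lambda_k(u_0)\ge\sqrt y$ for some $|u_0|\le\sqrt s$. Since $\Lambda_k$ is log-concave and $\Lambda_k(0)=1$, the point $u_1=\rho u_0/(2\sqrt s)$ satisfies $\Lambda_k(u_1)\ge e^{\rho\sqrt s/4}$. By (8), $I_k\ge yve^{\rho\sqrt s/4}/2$.

The maximal inequality for nonnegative martingales bounds the total probability of the two cases by
$$\frac2{yv}\left(\int_{|u|>\sqrt s}g+e^{-\rho\sqrt s/4}\int g\right)\le\frac{C\rho^{-d}s^{d/2}}{y}\,(\rho\sqrt s)^{-d-12},$$
where we used the moment condition on $g$. This proves (7). ∎

### 3.3 Localizing Bayesian Optimality

From now on, the policy is $c$-optimal. A *trial* at time $n$ is a procedure, chosen using $\mathcal F^n$, that takes a bounded number of further runs and then either selects a subset or gives up. Its cost is its sampling cost, plus the selection loss if it selects.

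**Proposition 4** Let $r(\theta)$ be the probability that a trial selects, given $\theta$ and $\mathcal F^n$. Almost surely on $\{T\ge n\}$,
$$\mathbb E^n\big[r(\theta)\,\mathcal C^n\big]\le\mathbb E^n[\text{cost of the trial}].$$

*Proof.* Run the trial. If it gives up, discard its outputs and resume the optimal policy from $\mathcal F^n$. Given $\theta$ and $\mathcal F^n$, subsequent outputs are independent of the trial and have their original law. This continuation therefore has conditional expected cost
$$\mathbb E^n[\text{cost of the trial}]+\mathbb E^n\big[(1-r(\theta))\mathcal C^n\big].$$
If this were smaller than $\mathbb E^n\mathcal C^n$ on an event of positive probability, using it on that event would reduce the Bayes risk. Since $\mathbb E^n\mathcal C^n$ is almost surely finite, we may subtract. ∎

The subtraction removes the instances on which the trial gives up, however expensive they are. We never need to know how the optimal policy handles near-ties.

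Suppose that one subset is best throughout $B(\zeta,\rho)$, where $\zeta\in\mathcal K$ and $\rho\le\rho_0$. Consider the trial that runs the $(\zeta,\rho,\lceil CL\rho^{-2}\rceil)$-test and selects this subset upon acceptance. For $C$ large, (6) gives $w\ge1/2$ on $B(\zeta,a\rho)$ and $w\le c$ off $B(\zeta,\rho)$. Proposition 4 yields
$$\mathbb E^n\big[\mathcal C^n;\ \theta\in B(\zeta,a\rho)\big]\le CcL\rho^{-2}\,\mathbb E^nh.\tag{9}$$

**Proposition 5** We have $\mathbb E_\eta[T;\,T>L^{17/16}]=o(L)$ and $\mathbb P_\eta(\hat S\ne S^*)\le CcL^{-3}$.

*Proof.* Use (9) with $\zeta=\eta$ and $\rho=\rho_0$. Let $\mathbb Q_0=\mathbb P(\,\cdot\mid\theta\in B(a\rho_0))$. Since the costs $\kappa_x$ are bounded below on this box,
$$\mathbb E_{\mathbb Q_0}[T-n\mid\mathcal F^n]\le CLV^n(a\rho_0)\qquad\text{on }\{T\ge n\}.$$
If $V^n(a\rho_0)\le y$, the policy thus stops within another $\lceil2CLy\rceil$ runs with conditional $\mathbb Q_0$-probability at least $1/2$. Iterating, for $y\ge1$,
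$$\mathbb Q_0\Big(T>k,\ \max_{n\le k}V^n(a\rho_0)\le y\Big)\le2e^{-bk/(Ly)}.$$
For $k\ge\lfloor L^{17/16}\rfloor$, take $y=k/(CL\log k)$ with $C$ large. Then $y\ge k^{1/20}$. By (5) and Proposition 3,
$$\mathbb P_\eta(T>k)\le Ck^{-2}+\mathbb P_\eta\big(V(a\rho_0)>y\big)\le\frac{CL}{k\log^3k}.$$
Summation gives $\mathbb E_\eta[T;\,T>L^{17/16}]\le CL/\log^2L$. In particular, $T$ is $\mathbb P_\eta$-almost surely finite.

If $T=n$ and $\hat S\ne S^*$, then $\mathcal C^n=\ell(\hat S,\theta)\ge b$ on $B(a\rho_0)$. Thus (9) shows that
$$\hat S\ne S^*\quad\Longrightarrow\quad V^T(a\rho_0)\ge b/(cL).\tag{10}$$
By Proposition 3, this has probability at most $CcL\cdot L^{-4}$. ∎

### 3.4 Wasted Sampling Effort

We now identify the constant in front of $L$. Define
$$D(N)=\min\{\bar\kappa\cdot z:\ z\ge0,\ \Gamma(N+z)\ge L\},\qquad W^n=\bar\kappa\cdot N^n+D(N^n)-J^*L.$$
Here $D(N)$ is the lowest price of completing the counts $N$ to evidence $L$. The *waste* $W^n$ is the amount by which past decisions have raised the lowest attainable total price.

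We have $D(0)=J^*L$. One run of $x$ decreases $D$ by an amount in $[0,\bar\kappa_x]$. Hence $W^0=0$, and $W$ is nondecreasing with bounded increments. By (3),
$$D(N)\le C\big(L-\Gamma(N)\big)^+.\tag{11}$$

With $A$ from Proposition 3, set
$$\delta=L^{-1/(20A)},\qquad B=B(\delta^2),\qquad\bar n=\Big\lceil(2J^*+2)L/\min_x\bar\kappa_x\Big\rceil.$$
Fix $C_0$ such that $2\delta^2L+\bar n|\nabla\psi_x(\theta_x)-\nabla\psi_x(\eta_x)|\le C_0\delta^2L$ for all $x$ and $\theta\in B$. Call a history of length $n$ *typical* if $n\le\bar n$ and $\max_x|U_x(N_x^n)|\le C_0\delta^2L$.

The next result locates the stopping boundary, in the spirit of Schwarz (1962).

**Proposition 6** There is $C_1$ such that the following hold on typical histories.

(a) If $\min_xN^n_x\ge\delta L$ and $\Gamma(N^n)\ge(1+C_1\delta)L$, then $\mathbb E^n\ell(S^*,\theta)\le c$. This holds whichever policy generated the history.

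(b) Almost surely, if the optimal policy stops at $n$ and $V^n(\delta^2)\le e^{\delta L}$, then $\Gamma(N^n)\ge(1-C_1\delta)L$.

*Proof.* For (a), inequality (1) gives $|\theta_x-\eta_x|\le1+K_x(\theta_x)/b_1$. Therefore
$$(\theta_x-\eta_x)\cdot U_x(N_x^n)\le C\delta^2L+C\delta N^n_xK_x(\theta_x).$$
On $\mathcal A$, it follows that $\log\Lambda^n\le C\delta^2L-(1-C\delta)\Gamma(N^n)$. Also, $\int\Lambda^n\pi\ge bL^{-d/2}$ by (4), and $\int h\pi<\infty$. Hence
$$\mathbb E^n\ell(S^*,\theta)\le CL^{d/2}\exp\{C\delta^2L-(1-C\delta)(1+C_1\delta)L\},$$
which is at most $e^{-L}$ if $C_1$ is large enough.

For (b), we have $V^n(a\rho_0)\le V^n(\delta^2)\le e^{\delta L}$, so (10) forces $\hat S=S^*$. Let $\zeta^0\in\mathcal K_0$ attain $\Gamma(N^n)$, take $\zeta$ from Proposition 1(b), and put $B'=B(\zeta,ab_2\delta)$. By (9),
$$\frac\delta2\,\Pi^n(B')\le CcL\delta^{-2}\,\mathbb E^nh\le CcL\delta^{-2}e^{\delta L}\,\Pi^n(B).$$
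On a typical history, $\log\Lambda^n\ge-\Gamma(N^n)-C\delta L$ on $B'$, and $\log\Lambda^n\le C\delta L$ on $B$. Consequently,
$$\Pi^n(B')/\Pi^n(B)\ge b\delta^d\exp\{-\Gamma(N^n)-C\delta L\}.$$
Combine the two displays and take logarithms, noting that $\log L=o(\delta L)$. ∎

Let $w$ now be the acceptance probability of the $(\eta,\delta^2,\lceil\sqrt L\rceil)$-test. Define a probability measure $\mathbb Q$ by
$$d\mathbb Q\propto w(\theta)1_B(\theta)\,d\mathbb P.$$
Call a time $n\le T$ *regular* if
$$W^n\le L,\qquad\max_x|U_x(N_x^n)|\le\delta^2L,\qquad V^n(a\delta^2)\le L^{1/4}.$$

**Proposition 7** There is $C_2$ such that, almost surely at regular times,
$$\mathbb E_{\mathbb Q}[W^T-W^n\mid\mathcal F^n]\le C_2\delta L.$$

*Proof.* Write $\epsilon_L$ for any quantity bounded by $C\exp(-L^{1/4})$. Since $\delta\ge L^{-1/20}$, (6) gives $w\le\epsilon_L$ off $B$ and $w\ge1/2$ on $B(a\delta^2)$. With $p=\mathbb E^n[w1_B]$, regularity implies
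$$1\le\mathbb E^nh\le2L^{1/4}p.\tag{12}$$
Given $\mathcal F^n$ and any $\theta\in B$, apply Bernstein's inequality to the partial sums of the next $\bar n$ outputs of each design. By the choice of $C_0$, with probability at least $1-\epsilon_L$, every continuation of the history with total length at most $\bar n$ is typical.

*Step 1: the remaining sampling cost.* Let $z$ attain $D(N^n)$, and put $C_3=\max\{1,C_1/\Gamma(\mathbf 1)\}$. Consider the following trial. Run the test defining $w$, and give up if it rejects. Otherwise, take $\lceil z_x+C_3\delta L\rceil$ further runs of each design $x$. Select $S^*$ if its posterior expected loss is then at most $c$, and give up if not.

If the test accepts, the final history has length at most $(2J^*+1)L/\min_x\bar\kappa_x+o(L)\le\bar n$. By (3), its counts satisfy the conditions of Proposition 6(a). Hence $r\ge w-\epsilon_L$ on $B$.

The expected cost of the trial is at most
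$$Cc\sqrt L\,\mathbb E^nh+cp\big(D(N^n)+C\delta L\big)+CcL\epsilon_L\,\mathbb E^nh+c.$$
The four terms account for the test, the further runs when $\theta\in B$, the further runs when $\theta\notin B$, and the selection loss. The second uses $\kappa_x(\theta)=\bar\kappa_x(1+O(\delta^2))$ on $B$. By (12), the sum is at most $cp(D(N^n)+C\delta L)$.

Inequality (9) gives $\mathbb E^n[1_B\mathcal C^n]\le CcL\,\mathbb E^nh$. Together with Proposition 4 and (12), this yields
$$\mathbb E^n[w1_B\mathcal C^n]\le\mathbb E^n[r\,\mathcal C^n]+\epsilon_L\mathbb E^n[1_B\mathcal C^n]\le cp\big(D(N^n)+C\delta L\big).$$
On $B$, we have $\mathcal C^n\ge c(1-C\delta^2)\bar\kappa\cdot(N^T-N^n)$. Thus the variable $X=\bar\kappa\cdot(N^T-N^n)-D(N^n)$ satisfies
$$\mathbb E_{\mathbb Q}[X\mid\mathcal F^n]\le C\delta L.\tag{13}$$

*Step 2: premature stopping.* Let $E=\{T\le\bar n,\ \Gamma(N^T)<(1-C_1\delta)L\}$. By Proposition 6(b), on $E$ either the final history is not typical, or the event $E'=\{\Pi^T(B)<e^{-\delta L}\mathbb E^Th\}$ occurs. The first alternative has conditional $\mathbb Q$-probability at most $\epsilon_L$. For the second,
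$$\mathbb Q(E'\mid\mathcal F^n)\le p^{-1}\mathbb E^n\big[\Pi^T(B);E'\big]\le p^{-1}e^{-\delta L}\,\mathbb E^nh\le\epsilon_L.$$
Therefore $\mathbb Q(E\mid\mathcal F^n)\le\epsilon_L$.

*Step 3: the waste.* We have $0\le W^T-W^n=X+D(N^T)$. If $T\le\bar n$, then (11) gives $D(N^T)\le C\delta L+J^*L1_E$. If $T>\bar n$, then
$$X=\bar\kappa\cdot N^T-W^n-J^*L\ge(J^*+1)L\ge D(N^T).$$
In both cases,
$$W^T-W^n\le2X+C\delta L+2J^*L1_E.$$
Take conditional expectations, and use (13) and Step 2. ∎

### 3.5 Returning to a Fixed Instance

Proposition 7 is still an average over parameters. Passing to $\eta$ through (5) costs a power of $L$, so one application of Markov's inequality is not enough. Since the waste is nondecreasing, we can apply the inequality repeatedly, as in the standard proof of Khas'minskii's lemma.

**Theorem 1** Suppose that Assumptions 1–3 hold, and let $\eta$ be any instance with a unique best subset. For any family of $c$-optimal policies, as $c\to0$,
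$$\mathbb E_\eta\operatorname{dist}\left(\frac{N^T}{\log(1/c)},\,Z^*\right)\to0,\qquad\mathbb P_\eta(\hat S\ne S^*)=o(c).$$
Consequently, $R_c(\eta)\sim J^*c\log(1/c)$, which attains the bound of Proposition 2.

*Proof.* Put $\tau_0=0$. Let $\tau_{i+1}$ be the first $n$ with $W^n\ge W^{\tau_i}+2C_2\delta L$, or infinity if there is no such time. If $\tau_i$ is finite and regular, Proposition 7 gives
$$\mathbb Q(\tau_{i+1}<\infty\mid\mathcal F^{\tau_i})\le1/2.$$
Let $j=\lceil\log^2L\rceil$, and let $F$ be the event that $\tau_j$ is finite and $\tau_0,\dots,\tau_{j-1}$ are regular. Then $\mathbb Q(F)\le2^{-j}$.

Since $W$ has bounded increments,
$$W^n\le Cj\delta L=o(L)\qquad\text{for all finite }n\le\tau_j.\tag{14}$$
As $W^n\ge\bar\kappa\cdot N^n-J^*L$, it follows that $\min\{\tau_j,T\}\le\bar n$ and $F\in\mathcal F^{\bar n}$. Apply (5) with $\rho=a\delta^2$, and recall that $w\ge1/2$ on $B(a\delta^2)$. We obtain
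$$\mathbb P_\eta(F)\le CL^{d/2}\,\mathbb Q(F)\le CL^{d/2}2^{-j}.$$

Next, let $G$ be the event that $V(a\delta^2)\le L^{1/4}$ and $|U_x(k)|\le\delta^2L$ for all $x$ and all $k\le\bar n$. Proposition 3 and Bernstein's inequality give
$$\mathbb P_\eta(G^c)\le C\delta^{-2A}L^{-1/4}+CLe^{-b\delta^4L}\le CL^{-1/8}.$$
On $G$, every finite $\tau_i$ with $i\le j$ is regular. On $G\setminus F$ we therefore have $\tau_j=\infty$, so $T\le\bar n$ and (14) holds at $T$. Proposition 6(b) also applies at $T$. Thus, with probability at least $1-CL^{-1/8}$,
$$\bar\kappa\cdot N^T/L\le J^*+Cj\delta,\qquad\Gamma(N^T/L)\ge1-C_1\delta.$$
By compactness and continuity of $\Gamma$, these inequalities force $\operatorname{dist}(N^T/L,Z^*)\to0$ uniformly.

On the exceptional event, the distance is at most $C+T/L$. Its contribution to the expectation is at most
$$CL^{-1/8}\big(1+L^{1/16}\big)+L^{-1}\mathbb E_\eta\big[T;\,T>L^{17/16}\big],$$
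which vanishes by Proposition 5. That proposition also gives the error bound. The risk formula follows because $\bar\kappa\cdot z=J^*$ on $Z^*$. ∎

### 3.6 Connection to OCBA

For normal output with known variances, (2) becomes
$$\Gamma(z)=\min_{i\in S^*,\,j\notin S^*}\frac{(\mu_i-\mu_j)^2}{2\left(\lambda_i^2/z_i+\lambda_j^2/z_j\right)}.\tag{15}$$
On the simplex, this is also the error exponent of a deterministic allocation followed by selection of the largest sample means. Its maximizer $p^*$ is the exact OCBA allocation. For $m=1$, with best design $x^*$, Glynn and Juneja (2004) characterize $p^*$ by equality of all terms in (15), together with
$$\left(\frac{p^*_{x^*}}{\lambda_{x^*}}\right)^2=\sum_{x\ne x^*}\left(\frac{p^*_x}{\lambda_x}\right)^2.$$

**Corollary 1** Suppose that the output is normal with known variances, costs are equal, and Assumption 2 holds. At every instance with a unique best subset, $c$-optimal policies satisfy
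$$\frac{N^T}{T}\to p^*\ \text{ in probability},\qquad\liminf_{c\to0}\frac{-\log\mathbb P_\eta(\hat S\ne S^*)}{\mathbb E_\eta T}\ge\Gamma(p^*).$$

*Proof.* In the variables $1/z_x$, the constraints in (2) are linear and the objective is strictly convex. Thus $Z^*$ is a single point. By homogeneity, that point is $p^*/\Gamma(p^*)$. Theorem 1 gives the convergence of the proportions, together with $\mathbb E_\eta T\sim L/\Gamma(p^*)$ and an error probability of at most $e^{-L}$. ∎

The limiting ratios of EI correspond to a different cost. Take $m=1$ and $\kappa_x(\theta)=\max_y\mu_y(\theta)-\mu_x(\theta)+\varepsilon$, so that the best design is almost free to simulate. Every feasible point of (2) has $z_x>2\lambda_x^2/(\mu_{x^*}-\mu_x)^2$ for $x\ne x^*$. Taking $z_{x^*}=\varepsilon^{-1/2}$ allows these bounds to be approached at vanishing extra cost. Hence, as $\varepsilon\to0$, the minimizer satisfies
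$$z_{x^*}\to\infty,\qquad\frac{z_x}{z_y}\to\frac{\lambda_x^2(\mu_{x^*}-\mu_y)^2}{\lambda_y^2(\mu_{x^*}-\mu_x)^2},\qquad x,y\ne x^*.$$
These are the ratios found for EI by Ryzhov (2015).

Finally, we examine the role of normality. Suppose that all designs share one family with $t_x(y)=y$. Let $\mathrm{kl}(u,v)$ be the divergence of its member with mean $u$ relative to its member with mean $v$. The proof of Proposition 1 shows that
$$\Gamma(z)=\min_{i\in S^*,\,j\notin S^*}\ \min_{v\in[\mu_j,\mu_i]}\big\{z_i\,\mathrm{kl}(\mu_i,v)+z_j\,\mathrm{kl}(\mu_j,v)\big\}.\tag{16}$$
The Cramér rate function of design $x$ is $\mathrm{kl}(\cdot,\mu_x)$. The Glynn–Juneja exponent $\Gamma^{GJ}$ is therefore (16) with the arguments of $\mathrm{kl}$ reversed. Kaufmann, Cappé, and Garivier (2016) discuss this reversal for two designs. Let $Z^{GJ}$ be the set of minimizers in (2) with $\Gamma^{GJ}$ in place of $\Gamma$.

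**Theorem 2** Suppose that Assumptions 1–2 hold, costs are equal, and all designs share a one-parameter natural exponential family. Fix any $M$ and $m$. If the family is normal, then $Z^*=Z^{GJ}$ at every instance with a unique best subset. Otherwise, there is an instance with distinct means at which no element of $Z^*$ is proportional to an element of $Z^{GJ}$.

*Proof.* For the normal family, $\mathrm{kl}$ is symmetric. Otherwise $\psi$ is not quadratic, so the variance $\nu(u)$, viewed as a function of the mean, has $\nu'(u)\ne0$ at some $u$. Put $\mu_m=u+\varepsilon$ and $\mu_{m+1}=u$. Fix the remaining means at distinct values, with $m-1$ above $u$ and the rest below. We let $\varepsilon\downarrow0$.

First consider the pair $(m,m+1)$ alone, with weights $(q,1-q)$. Under either criterion, the inner minimum has the form
$$f(q)=q\Psi(s+r)+(1-q)\Psi(s)-\Psi(s+qr).$$
For $\Gamma$, the function $\Psi$ is the convex conjugate of $\psi$, with $s=u$ and $r=\varepsilon$. For $\Gamma^{GJ}$, we have $\Psi=\psi$, $\psi'(s)=u$, and $r=\varepsilon/\nu(u)+O(\varepsilon^2)$. In both cases $f''\le-b\varepsilon^2$, and $f^*=\max f$ is of order $\varepsilon^2$. Expanding $f'(q)=0$ gives the maximizer
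$$q=\frac12+\frac{r\Psi'''(s)}{24\Psi''(s)}+O(r^2).$$
The ratio $\Psi'''/\Psi''$ equals $-\nu'/\nu$ in the first case and $\nu'$ in the second. The two maximizers are therefore
$$q^*=\frac12-\frac{\varepsilon\nu'(u)}{24\nu(u)}+O(\varepsilon^2),\qquad q^{GJ}=\frac12+\frac{\varepsilon\nu'(u)}{24\nu(u)}+O(\varepsilon^2).\tag{17}$$

It remains to show that the other designs change these splits by only $o(\varepsilon)$. Fix either criterion, and write $e_x(v)$ for the corresponding divergence between $\mu_x$ and $v$. It increases as $v$ moves away from $\mu_x$. Let $x\notin\{m,m+1\}$. Compare $x$ with the member of the pair on the opposite side of the selection boundary, and take $v$ to be that member's mean. Feasibility then requires $z_x\ge1/e_x(u)-o(1)$.

Conversely, fix $\beta>0$. Give the pair its own optimal counts, which sum to $1/f^*$ and both tend to infinity. Give every other design $z_x=(1+\beta)/e_x(u)$. This is feasible for small $\varepsilon$:

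- In a comparison of two outside designs, one of them is moved at least as far as $u$, so its term exceeds $1$.
- In a comparison of an outside design with a member of the pair, the outside term is at least $1$ when $v$ lies in a small fixed neighborhood of $u$. For the remaining $v$, the other term tends to infinity uniformly.

Since $\beta$ is arbitrary, every minimizer has $z_m+z_{m+1}\le1/f^*+o(1)$. Its split $q=z_m/(z_m+z_{m+1})$ satisfies $(z_m+z_{m+1})f(q)\ge1$, whence $f(q)\ge f^*-o(\varepsilon^4)$. Strong concavity places $q$ within $o(\varepsilon)$ of the maximizer of $f$. By (17), the splits under the two criteria differ for small $\varepsilon$. ∎

## 4 NUMERICAL EXAMPLE

Table 1 evaluates the limiting formulas for $m=1$ and equal costs. No simulation is involved. The last column is the number of runs, per unit of $\log(1/c)$, that Proposition 2 requires when the expected counts are in the given proportions.

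The first example has three normal designs with unit variances and means $(2,1,0)$. The KG and EI proportions are those of Ryzhov (2015). The second example has two exponential designs with means $(10,1)$. There, $\Gamma(q,1-q)=\log(1+9q)-q\log10$, which is maximized at $q=1/\log10-1/9$.

Table 1: Limiting proportions and the sampling effort they require.

| Output | Allocation | Proportions $p$ | $1/\Gamma(p)$ |
|---|---|---|---|
| Normal | Bayes-optimal and Glynn–Juneja | (0.469, 0.464, 0.067) | 8.57 |
| Normal | KG | (0.400, 0.400, 0.200) | 10.00 |
| Normal | EI | (1, 0, 0) | $\infty$ |
| Exponential | Bayes-optimal | (0.323, 0.677) | 1.62 |
| Exponential | Glynn–Juneja | (0.677, 0.323) | 2.50 |

In the exponential example, the two allocations favor opposite designs. The static proportions require about 55% more runs than the Bayes-optimal policy uses.

## 5 CONCLUSION

With equal, vanishing sampling costs and normal output of known variance, exact Bayesian optimization produces the OCBA allocation and attains its error exponent per expected run. This holds at every instance with a unique best subset, for either loss and any prior satisfying Assumption 2. For the other families covered here, the optimal policy still attains the frequentist lower bound, but its allocation solves Chernoff's program. Among one-parameter natural exponential families, agreement with the Glynn–Juneja allocation on all instances characterizes normality.

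The results have three limits. They rely on optional stopping, and make no claim about a budget that must hold on every sample path. They describe the final counts, but not the order of the runs. Lastly, the proof compares the exact optimizer with its own modifications, so it does not automatically apply to numerical approximations of the dynamic program. It would be useful to know which tractable approximations satisfy a version of Proposition 4, the only step in which Bayesian optimality is used beyond finiteness of the risk.
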